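# Which Transition Graphs Compound Errors in Imitation Learning? A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a learner that knows the transitions and has $N$ demonstrations of length $H$ from a deterministic expert. It can reach suboptimality $\widetilde O(H/N)$ in two-state MDPs, but only $H^{3/2}/N$ in three-state MDPs (Rajaraman et al., 2021a). We ask which feature of the dynamics is behind this gap, and we classify all finite graphs of allowed transitions. Exactly two behaviors occur. If the graph contains a pattern that we call a *fed fork*, the minimax error is $\Theta(H^2/N)$ with unknown transitions and $\Theta(H^{3/2}/N)$ with known transitions. Otherwise it is $\widetilde\Theta(H/N)$ in both settings, and behavior cloning attains it. The pattern can be detected in polynomial time. The main tool applies to every tabular MDP: up to logarithms, compounding is controlled by a combinatorial parameter $\Phi$ of the support of the transitions. For time-varying graphs with a waiting state and terminal rewards, the two minimax errors are $\widetilde\Theta(\Phi/N)$ and $\widetilde\Theta(\sqrt\Phi/N)$.

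## 1 Introduction

In imitation learning (IL), a learner tries to match an expert's performance from demonstrations, without seeing rewards. The best-known difficulty is *error compounding*: one wrong action can cost reward at every later step (Ross and Bagnell, 2010). This paper asks in which environments compounding is unavoidable.

We work with episodic MDPs with state space $\mathcal S$ of size $S$, horizon $H$, initial distribution $\rho$, and time-varying transitions $P_t$. States in a set $\mathcal C\subseteq\mathcal S$ are *controlled* and have $A\ge2$ actions. The other states have one action. For rewards $r_t(s,a)\in[0,1]$, the value of a policy is
$$J_r(\pi)=\mathbb E_\pi\Big[\sum_{t=1}^H r_t(s_t,a_t)\Big].$$
The learner observes $N\ge2$ trajectories of a deterministic, time-varying Markov expert $\pi^*$. For a class of MDPs, the *minimax error* is
$$\inf_{\widehat\pi}\ \sup_{\rho,P,\pi^*,r}\ \mathbb E\,\big|J_r(\pi^*)-J_r(\widehat\pi)\big|.$$
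We write $\mathfrak R_{\rm known}$ if the learner is given $(\rho,P)$, and $\mathfrak R_{\rm unknown}$ otherwise. Replacing $r$ by $1-r$ shows that using the positive part of the suboptimality instead changes these quantities by at most a factor of two. Thus gains on lucky datasets do not offset losses on unlucky ones, in keeping with the in-probability formulation of Rajaraman et al. (2021a).

Throughout, *behavior cloning* (BC) is the policy that copies the expert at the time–state pairs seen in the data and acts uniformly at random elsewhere.

Rajaraman et al. (2020) showed that the worst-case rate with unknown transitions is $SH^2/N$. Their Mimic-MD algorithm achieves $SH^{3/2}/N$ with known transitions. Rajaraman et al. (2021a) proved that the exponent $3/2$ is optimal once $S\ge3$, whereas the rate for $S=2$ is $\widetilde\Theta(H/N)$.

The number of states is a coarse description of an environment. One usually also knows which moves are possible and where decisions are made. This raises three questions.

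(i) On which graphs of possible moves do errors compound? Is the two-state case an accident of size?

(ii) Can a graph have a horizon exponent strictly between $1$ and $3/2$?

(iii) Knowing the transitions saves a factor $\sqrt H$ in the worst case. Is there a graph on which it saves a different power of $H$?

### Main Contributions

(i) We define the *fork number* $\Phi_T$ of the support of an MDP. Up to logarithms and factors depending on $S$ and $A$, the error of BC at time $T$ is at most $(1+\Phi_T)/N$. With known transitions, an efficient learner achieves $(1+\sqrt{\Phi_T})/N$ (Theorem 1).

(ii) Both bounds are tight, up to the same factors, for every time-varying graph with a waiting state (Theorem 2). On these graphs, knowing the transitions takes the square root of the compounding factor.

(iii) For a fixed graph, the pair of horizon exponents (unknown, known) is either $(2,3/2)$ or $(1,1)$. One efficiently detectable pattern decides which (Theorem 3). So the answer to questions (ii) and (iii) is no, except that knowing the transitions may save nothing.

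(iv) The graphs without compounding include arbitrarily large strongly connected ones. They also include the two-state graph, where the rate $\widetilde O(H/N)$ turns out not to require known transitions (Section 4.1).

## 2 Related work

The closest work is Rajaraman et al. (2020, 2021a). Our lower bounds transplant their arguments to other graphs, and the fed fork abstracts the 3-state and 4-state MDPs of the 2021 paper. The main new step is the converse: when this pattern is absent, no choice of transition probabilities produces more than logarithmic compounding. Our known-transition learner keeps the sample splitting and projection of Mimic-MD (see also Swamy et al., 2022). Its estimator is a stopped version of the doubly robust estimator (Jiang and Li, 2016).

Several sufficient conditions for better horizon dependence are known. Recoverability gives linear dependence when the expert can be queried (Ross et al., 2011; Rajaraman et al., 2021b). Xu et al. (2022) prove horizon-free bounds for distribution matching on a particular family of MDPs. Foster et al. (2024) bound the error of BC by the reward range and the complexity of the policy class, which for time-varying tabular policies is still quadratic in $H$. We know of no earlier necessary and sufficient condition on the transition graph. In form, our result resembles the classifications of partial-monitoring games (Bartók et al., 2014) and of feedback graphs (Alon et al., 2015).

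Lemma 1 bounds the total variation of an averaging process. Related quantities appear in work on nonhomogeneous Markov chains (Sonin, 2008) and on the $s$-energy of multiagent systems (Chazelle, 2011). Its proof combines two standard devices, random thresholds and sampling with deletion. Deciding a growth rate by a repeatable pattern is familiar from automata theory (Weber and Seidl, 1991).

## 3 Fork numbers and bounds for arbitrary MDPs

A *vertex* is a time–state pair $(t,s)$, and it is controlled if $s\in\mathcal C$. A *layered graph* $\Gamma$ gives each vertex at a time $t<H$ a nonempty set of successors at time $t+1$. An MDP is *supported on* $\Gamma$ if every transition of positive probability follows an edge. The initial distribution is arbitrary. Two walks *meet* if they are at the same state at the same time.

**Definition 1 (Fork system).** A *fork system up to time $T$* is a set $M$ of controlled vertices at times before $T$, together with a red and a blue *prong* for each $c\in M$. A prong of $c$ is a walk from a successor of $c$ to time $T$. No red prong may meet a blue prong, and no prong may contain a vertex of $M$. The *fork number* $\Phi_T$ is the largest possible $|M|$.

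A fork system is a collection of separate decisions whose outcomes can all be added up in the state distribution at time $T$. Put
$$L=\log(15SH),\qquad \Psi_T=\min\{ST,\ AL^2\,\Phi_T\}.$$

**Theorem 1.** *Consider any MDP supported on $\Gamma$ and any set of times $\mathcal T$. Let $r$ range over the rewards that vanish at times outside $\mathcal T$.*

*(i) BC satisfies*
$$\mathbb E\sup_r|J_r(\pi^*)-J_r(\widehat\pi)|\lesssim\frac1N\sum_{T\in\mathcal T}(S+\Psi_T).$$

*(ii) With known transitions, a polynomial-time learner satisfies*
$$\mathbb E\sup_r|J_r(\pi^*)-J_r(\widehat\pi)|\lesssim\frac SN\sum_{T\in\mathcal T}\big(1+\sqrt{\Psi_T}\big).$$

The difficulty is that $\Phi_T$ counts decisions with all-or-nothing effects. An MDP may instead have a great many interacting decisions, each with a tiny effect. The next lemma converts the second situation into the first at a logarithmic cost.

Let $K$ be a Markov kernel on the edges of $\Gamma$. A function $V$ on the vertices at times in $[a,b]$ is *harmonic* if $V(u)=\sum_{u'}K(u,u')V(u')$ at all times before $b$. Its *local variation* is
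$$e_V(u)=\sum_{u'}K(u,u')\,|V(u')-V(u)|.$$
The *ascending* walk from a vertex always moves to a successor of largest value. The *descending* walk always moves to one of smallest value. Ties are broken by a fixed rule. By harmonicity, $V$ is nondecreasing along the first walk and nonincreasing along the second.

**Lemma 1.** *Let $V$ be harmonic on $[a,b]$ with values in $[0,1]$, and let $X$ be a set of controlled vertices at times in $[a,b)$. There are a number $\theta$ and a fork system $M\subseteq X$ up to time $b$ with*
$$\sum_{u\in X}e_V(u)\le 8L\,|M|.$$
*The red prong of each $c\in M$ follows the ascending walk from $c$ and has values above $\theta$. The blue prong follows the descending walk and has values below $\theta$.*

To make a fork system into a hard instance, one must also deliver probability about $1/N$ to each of its vertices. In the 4-state MDP of Rajaraman et al. (2021a), the initial state does this. Call a state a *waiting state* if it is uncontrolled, has edges to all states at all times, and has no incoming edge from another state. It models an episode whose active part may start at any time.

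**Theorem 2 (Square-root law).** *Let $\Gamma$ have a waiting state, and let $1\le\Phi_H\le N$. Over MDPs supported on $\Gamma$ with rewards only at time $H$,*
$$\frac{\Phi_H}N\lesssim\mathfrak R_{\rm unknown}\lesssim\frac{S+AL^2\Phi_H}{N},\qquad \frac{\sqrt{\Phi_H}}N\lesssim\mathfrak R_{\rm known}\lesssim\frac{SL\sqrt{A\Phi_H}}N.$$

## 4 Minimax bounds for a fixed transition graph

Now fix a directed graph $G$ on $\mathcal S$, with loops allowed, and a nonempty controlled set $\mathcal C$. The same edges are available at every time, although their probabilities may vary. No waiting state is assumed.

We assume that $S\ge2$ and that every state has an incoming and an outgoing edge. The condition on incoming edges only excludes states that cannot be occupied after the first $S$ steps.

**Definition 2 (Fed fork).** A *fork* at $c\in\mathcal C$ consists of four walks $x,y,p,q$ in $G$, indexed by $0,\dots,\ell$ with $\ell\ge1$, such that:

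- $x$ and $y$ are closed, and $c\notin\{x_0,y_0\}$;
- $p_0=q_0=c$, $p_\ell=x_\ell$ and $q_\ell=y_\ell$;
- $\{x_t,p_t\}\cap\{y_t,q_t\}=\emptyset$ for $1\le t\le\ell$.

The fork is *fed* if there are a closed walk $z$ of length $\ell$ and a walk of length $\ell$ from $z_0$ to $c$, where either $z\in\{x,y\}$ or $z$ meets none of $x,y,p,q$.

The walks $x$ and $y$ keep two portions of probability apart indefinitely. The decision at $c$ sends a small amount to one of them, and $z$ supplies that amount again and again.

**Theorem 3 (Dichotomy).** *Consider all MDPs supported on $G$, and let $N\ge H\ge H_0(G)$. Constants may depend on $G$ and $A$.*

*(i) If $G$ has a fed fork, then*
$$\mathfrak R_{\rm unknown}\asymp\frac{H^2}N,\qquad\mathfrak R_{\rm known}\asymp\frac{H^{3/2}}N.$$

*(ii) Otherwise,*
$$\frac HN\lesssim\mathfrak R_{\rm known}\le\mathfrak R_{\rm unknown}\lesssim\frac{H\log^2H\,\log N}N,$$
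*and BC attains the upper bound.*

*Which case holds can be decided in time polynomial in $S$.*

The upper bound in (ii) has two steps. First, Ramsey's theorem finds a fork inside every sufficiently large fork system, so Theorem 1 handles graphs with no fork at all. Second, forks that are not fed lie in parts of the graph that cannot be refilled. We show that using them drains a constant fraction of the probability there, so they matter only $O(\log N)$ times. This logarithm is real.

**Proposition 4.** *There is an 8-state graph with no fed fork for which $\mathfrak R_{\rm unknown}\gtrsim H\min\{H,\log N\}/N$ whenever $H\ge8$ and $N\ge4$.*

### 4.1 Examples

*The known instances.* The 4-state MDP of Rajaraman et al. (2021a) has a fed fork with $c=2$, $x\equiv3$, $y\equiv4$ and $z\equiv1$. Their 3-state MDP has one with $c=1$, $x=z\equiv2$ and $y\equiv3$. A fork needs three distinct states $c,x_0,y_0$, so no two-state graph has one.

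*Stay or advance.* Take the line $1\to2\to\dots\to S$ with a loop at every state, all states controlled. Closed walks are constant, so a fork would have $c<x_0<y_0$ up to symmetry. Then $q$ would have to meet $x$. Hence this graph falls in case (ii) for every $S$.

Now add the single edge $S\to1$, with $S\ge3$. Start from $(x_0,c,y_0)=(1,2,3)$. In one step let $x$ and $p$ move to $2$, and let $y$ and $q$ move to $3$. Advance $y$ once, then rotate both walks back to $(1,3)$. This fork is fed by $x$, so the ring falls in case (i).

*Nearest-neighbor walks.* Let the edges be $i\to i\pm1$ on $\{1,\dots,S\}$, with $S\ge5$. In a fork, $c,x_0,y_0$ have the same parity. Walks of the same parity that do not meet keep their order, so $c$ lies strictly between $x_0$ and $y_0$. Thus there is no fork if $\mathcal C\subseteq\{1,2,S-1,S\}$. If state $3$ is controlled, then $x=z=(1,2,1)$, $y=(5,4,5)$, $p=(3,2,1)$ and $q=(3,4,5)$ form a fed fork.

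## 5 Future work

The constant in Theorem 3(ii) comes from Ramsey's theorem and is $e^{O(S^2\log S)}$. We have not optimized it or the logarithmic factors. We also do not know whether the square-root law holds for every time-varying graph without a waiting state. Finally, our lower bounds choose transition probabilities that depend on $N$. Classifying single MDPs with fixed probabilities is a finer problem, which we leave open.

## Appendix A

### A.1 Proof of Lemma 1

Fix $\theta\in[0,1]$ that is not a value of $V$. Let $\delta(\theta)$ be its distance to the nearest value, and put $k(\theta)=1+\log(1/\delta(\theta))$. Let $w_\theta(u)$ be the $K$-probability of moving from $u$ to a vertex whose value is on the other side of $\theta$. Then
$$\int_0^1w_\theta(u)\,d\theta=e_V(u).$$

If $V(u)>\theta$ and $u^+$ is the next vertex of the ascending walk, harmonicity gives
$$V(u)-\theta\le(1-w_\theta(u))\,(V(u^+)-\theta).$$
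Hence $w_\theta(u)\le\log\frac{V(u^+)-\theta}{V(u)-\theta}$. By telescoping, the total $w_\theta$-weight of an ascending walk that starts above $\theta$ is at most $k(\theta)$. The same holds for a descending walk that starts below $\theta$.

If $w_\theta(c)>0$, then $c$ has successors on both sides of $\theta$. So its ascending prong lies above $\theta$ and its descending prong lies below.

Select each $c\in X$ independently with probability $w_\theta(c)/(4k(\theta))$. Keep a selected vertex if neither of its prongs contains a selected vertex. The prongs of $c$ do not contain $c$ and have total weight at most $2k(\theta)$. So a selected vertex is kept with probability at least $1/2$.

The kept vertices form a fork system of the stated kind, because $\theta$ separates the red prongs from the blue ones. Let $m$ be the largest size of such a system over all $\theta$. Taking expectations gives
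$$\sum_{u\in X}w_\theta(u)\le8k(\theta)\,m.$$

Since $V$ has at most $SH$ values, the set $\{\theta:\delta(\theta)\le\eta\}$ has measure at most $2SH\eta$. Therefore $\int_0^1k(\theta)\,d\theta\le2+\log(2SH)\le L$. Integrating the last display proves the lemma. ∎

### A.2 Proof of Theorem 1

Let $f^\pi_T$ be the state distribution of $\pi$ at time $T$. Write $f_T^*$ for the expert's, and $f^*(u)$ for the probability that the expert visits vertex $u$.

Let $\nu_T$ be the total $f^*$-mass of the unseen vertices at time $T$. Let $\varepsilon$ be the largest $f^*$-mass of an unseen vertex, or $0$ if there is none. Since $x(1-x)^N\le1/N$ and $\Pr(\varepsilon>x)\le SHe^{-Nx}$,
$$\mathbb E\,\nu_T\le S/N,\qquad\mathbb E\,\varepsilon\le L/N.\tag{1}$$
Every Markov policy $\pi$ that copies the expert at seen vertices satisfies
$$|\mathbb E_{\pi^*}r_T-\mathbb E_\pi r_T|\le\mathsf{TV}(f_T^*,f_T^\pi)+\nu_T.\tag{2}$$
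To see this, compare both expectations with the one that uses the expert's state distribution and the actions of $\pi$.

Fix the data. Let $K$ and $K^*$ be the kernels of BC and of the expert. For $V$ harmonic under $K$ on $[a,b]$, put
$$D_V(u)=\sum_{u'}K^*(u,u')V(u')-V(u).$$
Along a fresh expert trajectory $(u_t)$, the process
$$V(u_t)-\sum_{a\le i<t}D_V(u_i)\quad\text{is a martingale.}\tag{3}$$
This is the performance difference lemma of Kakade and Langford (2002).

At seen or uncontrolled vertices, $D_V=0$. At the remaining vertices BC is uniform, so $K^*(u,\cdot)\le A\,K(u,\cdot)$. Hence
$$f^*(u)|D_V(u)|\le A\varepsilon\,e_V(u)\,\mathbf 1\{u\text{ is controlled}\}.\tag{4}$$

Given $v\in[0,1]^{\mathcal S}$, let $V$ be the harmonic function on $[1,T]$ that equals $v$ at time $T$. By (3), (4) and Lemma 1,
$$\langle f_T^*-f_T^{\rm BC},v\rangle=\sum_uf^*(u)D_V(u),\qquad\sum_uf^*(u)|D_V(u)|\le8AL\varepsilon\,\Phi_T,\tag{5}$$
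where the sums run over the vertices before time $T$.

**(i)** Since (5) holds for every $v$, we have $\mathsf{TV}(f_T^*,f_T^{\rm BC})\le8AL\varepsilon\Phi_T$. This distance is also at most $\sum_{t<T}\nu_t$, by coupling the two policies until the first unseen vertex. Now apply (1) and (2).

**(ii)** Build BC from half of the data. Fix $T$ and $s$, and let $V$ correspond to $v=\mathbf 1_s$. The learner can compute $D_V$ along each trajectory in the other half, because it sees the expert's actions and knows $P$.

For such a trajectory, let $\sigma$ be the first $t\le T$ with $\sum_{i<t}|D_V(u_i)|\ge1$, or $T$ if there is none. Set
$$Y=\sum_{i<\sigma}D_V(u_i)+V(u_T)-V(u_\sigma).$$
By optional stopping in (3), the mean of $Y$ given the first half is $f_T^*(s)-f_T^{\rm BC}(s)$. Since $|D_V|\le1$,
$$|Y|\le3\min\Big\{1,\sum_{i<T}|D_V(u_i)|\Big\}.$$
In particular, $Y=0$ unless the trajectory visits an unseen vertex. Thus (1) and (5) give $\mathbb EY^2\lesssim\Psi_T/N$.

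Let $\widetilde f_T(s)$ be $f_T^{\rm BC}(s)$ plus the average of $Y$ over the second half. Then $\mathbb E|\widetilde f_T(s)-f_T^*(s)|\lesssim\sqrt{\Psi_T}/N$.

Among the policies that copy the first half of the data, output one minimizing $\sum_{T\in\mathcal T}\|f_T^\pi-\widetilde f_T\|_1$. This is a linear program over occupancy measures, as in Rajaraman et al. (2021a). The expert is feasible, so
$$\sum_{T\in\mathcal T}\|f_T^{\widehat\pi}-f_T^*\|_1\le2\sum_{T\in\mathcal T}\|\widetilde f_T-f_T^*\|_1.$$
Inequalities (1) and (2) finish the proof. ∎

### A.3 Proofs of Theorem 2 and Theorem 3(i)

All the upper bounds follow from Theorem 1. The next lemma packages the lower-bound arguments of Rajaraman et al. (2020, 2021a).

**Lemma 2.** *Consider an MDP in which actions matter only at vertices $c_1,\dots,c_m$. At each of them one action is red, and the others are blue and equivalent to one another. Suppose that:*

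*(a) under every policy, $c_i$ is visited with probability at most $1/N$, and is the first of these vertices to be visited with probability at least $3/(4N)$;*

*(b) the total reward is $h$ if a blue action is taken, and $0$ otherwise;*

*(c) a deterministic Markov policy that is blue at $k$ of the $c_i$ has value $h\phi(k)$, where $\phi(k+1)-\phi(k)\ge3/(4N)$.*

*Then any class containing this MDP and its relabelings of actions has $\mathfrak R_{\rm known}\gtrsim h\sqrt m/N$ and $\mathfrak R_{\rm unknown}\gtrsim hm/N$.*

*Proof.* Let $n$ be the number of unseen $c_i$. By (a), $\mathbb En\ge m(1-1/N)^N\ge m/4$. Hence $\mathbb E\sqrt n\ge\mathbb En/\sqrt m\ge\sqrt m/4$.

For known transitions, choose the expert's colors by independent fair coins. The likelihood of the data does not involve the unseen colors, so they remain independent and fair. Condition on the data and on the learner's randomness. Then $J_r(\widehat\pi)$ is fixed, while $J_r(\pi^*)=h\phi(k_0+B)$ with $k_0$ fixed and $B\sim\mathrm{Bin}(n,1/2)$. Let $B'$ be an independent copy of $B$. By the triangle inequality and (c), the conditional expected error is at least
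$$\frac{3h}{8N}\,\mathbb E|B-B'|\gtrsim\frac{h\sqrt n}N.$$

For unknown transitions, choose the label of each red action uniformly and independently, and let the expert always play red. Its value is $0$. The labels at unseen vertices remain uniform given the data. If the first $c_i$ that the learner visits is unseen, it plays blue with probability at least $1/2$. By (a), its expected value is at least $3h\,\mathbb En/(8N)$. ∎

**Theorem 2.** Take a largest fork system up to time $H$. Use the initial distribution and the waiting state to deliver probability exactly $1/N$ to each of its vertices, leaving the rest in the waiting state.

At each vertex of the system, the red action enters the red prong and the blue actions enter the blue prong. Every other vertex on a prong moves deterministically along some prong of the same color. Give reward $1$ to the blue vertices at time $H$. No prong contains the waiting state or a vertex of the system. So Lemma 2 applies with $m=\Phi_H$, $h=1$ and $\phi(k)=k/N$. ∎

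**Theorem 3(i).** Take a fed fork, and let $g$ be its walk from $z_0$ to $c$. Let $j$ be the last time at which $g$ meets $x$, $y$ or $z$. Then $j<\ell$. Replace $z$ by the walk that $g$ meets at time $j$. By symmetry we may assume that either $z=x$, or $z$ meets none of $x,y,p,q$.

Extend $x,y,z$ periodically and start the episode on $z$. Vertices of these three walks move along them, except as follows. There are $m=\lfloor H/(4\ell)\rfloor\le N/4$ rounds, each of length $2\ell$.

- At step $j$ of round $i$, the vertex on $z$ branches with probability $\gamma_i$ onto $g$, which is then followed to $c$.
- At $c$, the red action follows $p$ until it meets $x$, and the blue actions follow $q$ until it meets $y$.

By Definition 2 and the choice of $j$, these rules never assign two different transitions to a vertex. Give reward $1$ on $y$ at all times after $2\ell m$, so that $h\ge H/2$.

If $z=x$, take $\gamma_i=1/N$, which gives $\phi(k)=1-(1-1/N)^k$. Otherwise take $\gamma_i=1/(N-i+1)$, which gives $\phi(k)=k/N$. Since $(1-1/N)^m\ge3/4$, Lemma 2 applies in both cases. ∎

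### A.4 Proof of Theorem 3(ii)

A fork can be *lengthened* to any multiple of $\ell$ by repeating $x$ and $y$ and continuing $p$ and $q$ along them. Put $C=3S\cdot(S^2)!$.

**Lemma 3.** *Every fork system with at least $C$ vertices yields a fork. Its walks $x,y$ are segments of the red and blue prongs of one vertex of the system. Its walks $p,q$ start at another vertex of the system and follow that vertex's red and blue prongs.*

*Proof.* Choose $3(S^2)!$ vertices $c_1,c_2,\dots$ of the system at distinct times $t_1<t_2<\cdots$. Label each pair $i<j$ by the ordered pair of states that the two prongs of $c_i$ occupy at time $t_j$.

Every edge coloring of a complete graph on $3\,n!$ points with $n$ colors has a monochromatic triangle (Greenwood and Gleason, 1955). So some $i<j<k$ have all three labels equal.

On $[t_j,t_k]$, let $x,y$ be the prongs of $c_i$, and let $p,q$ be $c_j$ followed by its prongs. Equality of the labels says that $x,y$ are closed and that $p,q$ end where $x,y$ do. The remaining conditions follow from Definition 1. ∎

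Assume from now on that $G$ has no fed fork. Call a strongly connected component a *source* if no edge enters it from outside. Every source contains a cycle, because every state has an incoming edge.

**Step 1: states outside the sources.** Suppose there were a fork at a state $c$ that lies in no source. Then $c$ is reachable from a cycle in some source $Z$. The four walks of the fork are reachable from $c$, so they avoid $Z$.

Lengthen the fork so that $\ell$ is a large multiple of the cycle's length. Let $z$ go around the cycle, starting at a point from which $c$ is reachable in exactly $\ell$ steps. Then the fork is fed, a contradiction.

By Lemmas 1 and 3, for every harmonic $V$ with values in $[0,1]$,
$$\sum_{u\text{ controlled, outside the sources}}e_V(u)\le8LC.\tag{6}$$

**Step 2: a source that has not yet drained.** Let $Z$ be a source with period $d$ and cyclic classes $Z_0,\dots,Z_{d-1}$. Its vertices split into $d$ *sheets*
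$$\Sigma=\{(t,s):s\in Z_{(t+i)\bmod d}\},\qquad 0\le i<d.$$
There are at most $S$ sheets in total. No walk enters a sheet from outside, and a walk that leaves a sheet leaves $Z$ for good. By the standard property of cyclic classes, any two vertices of a sheet that are far enough apart in time are joined by a walk.

**Lemma 4.** *Let $W$ be harmonic on $[a,b]$ with values in $[0,5]$. Suppose that $W\le1$ outside a sheet $\Sigma$, and that $W\ge2$ at some vertex at time $a$. Then the sum of $e_W$ over the controlled vertices of $\Sigma$ at times in $[a,b)$ is at most $40LC$.*

*Proof.* Suppose not. Lemma 1, applied to $W/5$, and Lemma 3 give a fork starting at a vertex $c\in\Sigma$. Its walks $x$ and $p$ are ascending, and every value on a blue prong is below every value on a red prong. We show that this fork can be fed.

Suppose that $x$ ends in $\Sigma$. Then all of $x$ lies in $\Sigma$. So $d$ divides $\ell$, and $x_0$ is in the cyclic class of $c$. After lengthening, the fork is fed by $z=x$. The same argument applies if $y$ ends in $\Sigma$.

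Otherwise $p$ and $q$ both leave $Z$, and the closed walks $x,y$ lie outside $Z$. The ascending walks $x,p$ end at a value at most $1$. Hence $W\le1$ on all four walks, including at $c$.

The ascending walk from the given vertex at time $a$ has $W\ge2$ throughout. It therefore stays in $\Sigma$ and meets none of the four walks. Let $z$ be its segment over the time span of the fork.

Lengthen the fork to a large multiple of $\ell d$. The added parts lie outside $Z$, so we can extend $z$ within $Z$ to a closed walk of that length that still meets none of the four. Since $z_0$ and $c$ are in the same cyclic class, the fork is fed. ∎

**Step 3: draining.** Fix the data, $T$ and $v$, and use the notation of Section A.2. Fix a sheet $\Sigma$, and let $m_t$ be the expert's probability of being in $\Sigma$ at time $t$.

Set $a_0=1$. While $a_j<T$, let $a_{j+1}$ be the first time $t\in(a_j,T]$ such that, from every vertex at time $a_j$, BC is in $\Sigma$ at time $t$ with probability less than $1/2$. If there is no such time, let $a_{j+1}=T$.

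Let $U(u)$ be the probability that BC, started from $u$, is in $\Sigma$ at time $a_{j+1}-1$. This function is harmonic on $[a_j,a_{j+1}-1]$ and vanishes outside $\Sigma$. It is at least $1/2$ at some vertex at time $a_j$.

Let $V'$ be any harmonic function on $[a_j,a_{j+1}]$ with values in $[0,1]$. Lemma 4 applies to both $V'+4U$ and $4U$, and
$$e_{V'}\le e_{V'+4U}+e_{4U}.$$
The remaining layer, at time $a_{j+1}-1$, has total variation at most $S\le LC$. So (4) gives
$$\sum_{\substack{u\in\Sigma\\ \text{at times in }[a_j,a_{j+1})}}f^*(u)|D_{V'}(u)|\le\beta,\qquad\text{where }\beta=81ALC\varepsilon.\tag{7}$$

Suppose that $a_{j+1}<T$. Take $V'$ to be BC's probability of being in $\Sigma$ at time $a_{j+1}$. Both $V'$ and $D_{V'}$ vanish outside $\Sigma$. So (3) and (7) give
$$m_{a_{j+1}}\le m_{a_j}/2+\beta.$$
Put $j_*=\lceil\log_2N\rceil$. If there are more than $j_*$ phases, it follows that $m_{a_{j_*}}\le1/N+2\beta$.

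Now consider the contribution of $\Sigma$ to the signed sum in (5). By (7), the first $j_*$ phases contribute at most $j_*\beta$ in absolute value. For the later phases, apply (3) from time $a_{j_*}$, stopped on leaving $\Sigma$ or at time $T$. Their total contribution is the expected change in $V$ over this stretch, which has absolute value at most $m_{a_{j_*}}$.

Summing over the sheets, and using (4) and (6) for the other vertices, we obtain
$$\mathsf{TV}(f_T^*,f_T^{\rm BC})\le8ALC\varepsilon+S\big((j_*+2)\beta+1/N\big).$$
By (1), the expectation is $O(SCAL^2\log N/N)$. Summing (2) over $T$ proves the upper bound.

**Step 4: the lower bound.** Fix $c\in\mathcal C$. We first find a distribution on walks that gives $c$ probability exactly $1/N$ at $\Omega(H/S)$ times.

Suppose that $c$ lies on no cycle, so that every walk visits it at most once. For each $t\le H$, give weight $1/N$ to a walk through $(t,c)$. Put the remaining weight on a cycle.

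Suppose instead that $c$ lies on a simple cycle. Our assumptions on $G$ imply that some simple cycle is not the loop at $c$. Give weight $1-1/N$ to a walk around that cycle. This walk avoids $c$ at $\lfloor H/2\rfloor$ or more times. Some rotation of the cycle through $c$ visits $c$ at a fraction at least $1/S$ of those times. Give it weight $1/N$.

In either case, a Markov chain on $G$ has the same marginals. Let all actions follow that chain. At the chosen vertices, draw the expert's actions uniformly and independently, and reward exactly those actions. Each chosen vertex is unseen with probability at least $1/4$, and then costs at least $1/(2N)$ in expectation. Hence $\mathfrak R_{\rm known}\gtrsim H/(SN)$.

**Deciding the case.** Enumerate $c,x_0,y_0,z_0$ and the alternatives for $z$ in Definition 2, and check the conditions at time $0$. Track the states of $x,y,p,q,z$ and of the feeding walk together. A fed fork is then a nonempty path from $(x_0,y_0,c,c,z_0,z_0)$ to $(x_0,y_0,x_0,y_0,z_0,c)$ through tuples that satisfy the required equalities and inequalities. This is a reachability problem on at most $S^6$ nodes. ∎

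### A.5 Proof of Proposition 4

Let $\mathcal C=\{2\}$. Put loops at states $7$ and $8$, and take the edges
$$1\to2,3;\qquad2\to4,5;\qquad3\to4;\qquad4\to6,7;\qquad5\to6;\qquad6\to1,8.$$

Up to symmetry, a fork has $p=(2,4,\dots)$ and $q=(2,5,6,\dots)$. This forces $p_2=7$ and $x\equiv7$. If the fork were fed, $z$ would lie in the component $\{1,\dots,6\}$, which has period $4$. Thus $z_0=3$ and $z_1=4=p_1$. Then $z$ is not $x$, and since it meets $p$, it is neither $y$ nor disjoint from the fork. So there is no fed fork.

Use $m=\min\{\lfloor H/8\rfloor,\lfloor\log_4N\rfloor\}$ rounds of four steps, starting at state $1$.

- In round $i$, state $1$ moves to state $2$ with probability $4^{i-1}/N$.
- States $4$ and $6$ split evenly between their successors, except that $6$ moves to $8$ in the last round.
- At state $2$, the expert's action has an independent uniform label in each round and leads to $4$. The other actions lead to $5$.

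Give reward $1$ at state $7$ after time $4m$.

In every round, the expert visits state $2$ with probability $1/N$, and every policy visits it with at least that probability. So in each round the learner moves to state $5$ with probability at least $1/(8N)$, averaged over the data and the labels.

The expert's probability of reaching $7$ from state $6$ is at most $1/2$. Its probability of reaching $7$ is therefore smaller from state $5$ than from state $4$ by at least $1/4$. By the performance difference lemma, the learner's expected loss is at least
$$\frac H2\cdot m\cdot\frac1{8N}\cdot\frac14=\frac{Hm}{64N}.\qquad∎$$
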